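# The largest gap between collective and local measurements in mixed state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies collective measurements can save in fidelity estimation of a mixed state of fixed dimension when the a priori distribution is arbitrary. For fixed $\tau>0$, any collective scheme on $N$ copies can be replaced by adaptive von Neumann measurements on $O(N\ln N)$ single copies, with an error at most $1+\tau$ times as large *at every state*. Hence no prior gives different powers of $N$ for collective and local schemes. The logarithm is necessary. For each $a>1$ there is a discrete prior on the equatorial plane of the Bloch sphere whose optimal errors are of order $N^{-a}$ (collective) and $(\ln N/N)^a$ (local). The tolerance $\tau$ is also necessary: for suitable two-point priors, matching the collective error exactly requires at least $N^2$ copies.

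## I. Introduction

A joint measurement on $N$ copies of a quantum state can be more informative than any sequence of measurements on the individual copies. It is also much harder to perform, so one would like to know how many copies it can save.

Bagan, Baig, Muñoz-Tapia and Rodriguez [1] found the optimal guess for a qubit for any measurement and any prior. For the Bures prior they obtained a collective error of order $1/N$. For equatorial states measured along two fixed axes they obtained $N^{-3/4}$, and they conjectured that no local scheme improves this power. The conjecture was disproved in [2], where one adaptive step reduces the gap to a constant factor. This leaves open whether some other prior produces a gap of the conjectured kind.

Most later comparisons concern regular models or worst-case errors. In smooth models with locally unbiased estimators, the advantage is bounded in terms of the dimension [3,4]. Worst-case copy complexities have been studied for single copies [5,6] and for blocks of copies [7]. For two equally likely qubit states, numerical bounds indicate a saving of up to a factor of two [8]. These results do not cover general priors. The optimal scheme for such a prior may be *superefficient*: at some states its error may be far below $1/N$, or even zero.

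The closest earlier work is that of Hayashi [9] on large deviations. He showed that a collective estimator tuned to one point can attain the Kubo–Mori–Bogoljubov information there, whereas adaptive measurements on bounded blocks are limited by the symmetric logarithmic derivative (SLD) information. For equatorial qubits the ratio of the two diverges near pure states. Our example in Section IV is built on this effect.

Here we show that, in fixed dimension and up to a fixed tolerance in the error, the largest possible saving is a factor of order $\ln N$. The main result is the upper bound, which holds for every collective scheme at finite $N$ and needs no regularity or unbiasedness assumption. We then give a prior, independent of $N$, that attains it, even against joint measurements on blocks of $N^{0.99}$ copies.

## II. Distance and Error

We consider states on $\mathbb C^d$ with $d\ge2$, and put
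$$f(\rho,\sigma)=\big(\mathrm{tr}|\sqrt\rho\sqrt\sigma|\big)^2,\qquad D=\sqrt{1-f}.$$
For qubits, $f$ is the fidelity of Eq. (2) of [1].

A *scheme* consists of a measurement on $N$ copies and a possibly randomized guess $g$. We write $P_\rho(x)$ for the outcome probabilities, and sums over $x$ are integrals when the outcomes are continuous. The error at $\rho$ is
$$R(\rho)=\mathbb E_\rho\,D(\rho,g)^2 .$$
A scheme is *local* if it measures one copy at a time, with each measurement depending on earlier outcomes. Given a prior, $E_{\rm col}(N)$ and $E_{\rm loc}(N)$ are the infima of the average of $R$ over all schemes and over local schemes on at most $N$ copies.

We use the following standard facts [10]. The function $D$ is a metric. For matrices $A,A'$ of the same shape and unit Hilbert–Schmidt norm,
$$D(AA^\dagger,A'A'^\dagger)\le\|A-A'\|_2. \tag{1}$$
For any measurement on $N$ copies, the total variation distance obeys
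$$\mathrm{TV}(P_\rho,P_\sigma)\le\sqrt{1-f^N}\le\sqrt N\,D(\rho,\sigma). \tag{2}$$
In particular, $R$ is continuous. Hölder's inequality gives $f\le\|\rho^{1/4}\sigma^{1/4}\|_2^2=\mathrm{tr}\sqrt\rho\sqrt\sigma$, so
$$\|\sqrt\rho-\sqrt\sigma\|_2^2\le2D(\rho,\sigma)^2. \tag{3}$$

Let $D=D(\rho,\sigma)$. Since $D(\rho,g)^2+D(\sigma,g)^2\ge D^2/2$, any weights $v,w\ge0$ satisfy
$$vR(\sigma)+wR(\rho)\ge\frac{D^2}{2}\sum_x\min\{vP_\sigma(x),wP_\rho(x)\}. \tag{4}$$
Together with (2), this gives
$$R(\sigma)+R(\rho)\ge\tfrac14D^2e^{-2ND^2}\qquad\text{if }D\le\tfrac12, \tag{5}$$
$$D^2\le8R(\rho)\qquad\text{if }\sqrt N D\le\tfrac12\text{ and }R(\sigma)\le R(\rho). \tag{6}$$

Finally, let $\hat p$ be the frequency in $M$ independent trials of an event of probability $p$. The relative entropy in the Chernoff bound is at least $(\sqrt{\hat p}-\sqrt p)^2$, so
$$\Pr\big[|\sqrt{\hat p}-\sqrt p|\ge\epsilon\big]\le2e^{-M\epsilon^2}. \tag{7}$$

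## III. Local Replacement of a Collective Scheme

**Theorem 1.** *For every $d\ge2$ and $0<\tau\le1$ there is a constant $C=C(d,\tau)$ with the following property. For any scheme on $N\ge2$ copies with error $R$, there is a local scheme on at most $CN\ln N$ copies with*
$$R_{\rm loc}(\rho)\le(1+\tau)R(\rho)\qquad\text{for all states }\rho .$$
*It uses $d+1$ rounds of von Neumann measurements.*

Consequently, for every prior,
$$E_{\rm loc}(\lceil CN\ln N\rceil)\le(1+\tau)E_{\rm col}(N). \tag{8}$$
Since also $E_{\rm col}\le E_{\rm loc}$, the lower and upper limits of $-\ln E/\ln N$ are the same for the two classes. A gap in the exponent is therefore impossible for every prior.

The local scheme first makes a rough estimate. It then tests separately those states at which $R$ is so small that the rough estimate cannot be trusted to exclude them. We show that $O(\ln N)$ such tests suffice, and that each needs only $O(N)$ copies.

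### A. Three ingredients

The first ingredient is a rough estimate with Gaussian tails. It uses the known idea of measuring again in an estimated eigenbasis [2,5,6]. We prove the form we need in the appendix.

**Lemma 1.** *There is $c=c(d)\ge1$ such that, for every integer $M\ge1$, $d$ rounds of von Neumann measurements on at most $cM$ copies give a state $\hat\rho$ with*
$$\Pr\nolimits_\rho[D(\hat\rho,\rho)\ge t]\le c\,e^{-Mt^2/c}\qquad\text{for all }\rho\text{ and }t>0 .$$

The second ingredient produces the final guess without using any copies. Fix $0<\eta\le1/10$. Let $G_\sigma$ be the distribution of the guess of the given $N$-copy scheme when the signal state is $\sigma$, conditioned on $D(g,\sigma)\le\sqrt{R(\sigma)}/\eta$.

**Lemma 2.** *If $R(\sigma)\le R(\rho)$ and $\sqrt N D(\rho,\sigma)\le\eta^3$, then a guess drawn from $G_\sigma$ has error at most $(1+3\eta)R(\rho)$ at $\rho$.*

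*Proof.* By Markov's inequality, the conditioning event has probability at least $1-\eta^2$. On this event, (6) gives
$$D(\rho,g)^2\le(3+1/\eta)^2R(\rho)\le2R(\rho)/\eta^2 .$$
By (2), the mean of this loss on the event changes by at most $2\eta R(\rho)$ when $P_\sigma$ is replaced by $P_\rho$. The error is thus at most $(1+2\eta)R(\rho)/(1-\eta^2)\le(1+3\eta)R(\rho)$. ∎

The third ingredient is Hoeffding's test [11]. Given $\sigma$ and $0\le z<1$, a *run* measures $n$ copies in an eigenbasis of $\sigma$. The run *passes* if the observed vector of counts has probability greater than $z$ under $\sigma$. There are at most $(n+1)^d$ such vectors, so
$$\Pr\nolimits_\sigma[\text{fail}]\le(n+1)^dz. \tag{9}$$
The next lemma, also proved in the appendix, compares a run with any joint test that almost never rejects $\sigma$.

**Lemma 3.** *Let $n\ge\max\{d,3\}$ and $D=D(\rho,\sigma)\ge n^{-1/2}$. Let $0\le T\le\mathbb I$ satisfy $\mathrm{tr}\,T\sigma^{\otimes n}\le n^3z^4$. Then*
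$$\Pr\nolimits_\rho[\text{pass}]\le\mathrm{tr}(\mathbb I-T)\rho^{\otimes n}+2n^{3/2}(n+1)^{2d}z+2\sqrt W, \tag{10}$$
*where $W\le z^{1/\ln n}e^{240nD^2}$, and $W=0$ if $z\le d^{-n}$.*

### B. The scheme

Put $\eta=\tau/10$ and $u_*=1/(1+\tau/4)$. Let $\kappa$ be the largest number of states with mutual distances greater than $1/2$. Choose $B\ge\max\{30d,16000\}$ and an integer $m\ge36$ such that
$$1+16e^{122-B/128}<u_*^{-1/16},\qquad 4\kappa m^4u_*^{(m-36)/16}\le\tau/4. \tag{11}$$
Set
$$n=\max\{n_0,\lceil9N/\eta^6\rceil\},\qquad s=n^{-1/2},\qquad L=\ln n .$$
Here $n_0\ge\max\{d,3\}$ is a constant, and "for large $n$" below refers to its choice. All these constants depend only on $d$ and $\tau$. The given scheme can be regarded as acting on $n$ copies, so (5) also holds with $n$ in place of $N$.

Choose *centres* $\sigma_1,\sigma_2,\dots$ successively. Each minimizes $R$ among the states at distance at least $s$ from all earlier centres. By compactness the process ends, and every state is then at distance less than $s$ from a centre. The values $R_i=R(\sigma_i)$ are nondecreasing.

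Call $\sigma_i$ *exceptional* if $R_i<n^{-B}$. In that case define its *reach* $r_i\in(2s,\infty]$ by
$$R_i=\exp(-BLnr_i^2/4). \tag{12}$$

**Lemma 4.** *For any state $\omega$ and any $t\ge s$, at most $\kappa$ exceptional centres satisfy both $D(\omega,\sigma_i)\le2t$ and $r_i\ge t/2$.*

*Proof.* The distance between two such centres lies in $[s,4t]$. If it were at most $1/2$, then (5) and (12) would give
$$2e^{-BLnt^2/16}\ge\frac1{4n}e^{-32nt^2}.$$
This means $(BL/16-32)nt^2\le L+\ln8$, which is false because $nt^2\ge1$, $L\ge1$ and $B\ge16000$. So all the mutual distances exceed $1/2$. ∎

The local scheme has three steps.

1. Apply Lemma 1 with $M=\lceil c(2B+\ln c)nL\rceil$. Then
$$\Pr\nolimits_\rho[D(\hat\rho,\rho)\ge t]\le e^{-2BLnt^2}\qquad(t\ge s). \tag{13}$$
2. For each exceptional centre with $D(\hat\rho,\sigma_i)\le r_i$, perform $m$ runs on fresh copies, with $\sigma=\sigma_i$ and $z=R_i^{1/4}$. The centre is *confirmed* if at most four runs fail.
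3. Select the first confirmed centre. If there is none, select the first centre within distance $2s$ of $\hat\rho$. Draw the guess from $G_{\sigma_i}$, where $\sigma_i$ is the selected centre.

Apply Lemma 4 with $\omega=\hat\rho$ and $t=s,2s,4s,\dots$. It shows that at most $\kappa(L+1)$ centres are tested. The number of copies is therefore always at most $cM+\kappa(L+1)mn\le CN\ln N$.

### C. The error

We now complete the proof of Theorem 1. Fix $\rho$, and write $D_i=D(\rho,\sigma_i)$ and $X=D(\hat\rho,\rho)$. Let $j$ be the first index with $D_j<s$. The state $\rho$ was eligible when $\sigma_j$ was chosen, so $R_j\le R(\rho)$. By (6), $D_j^2\le8R(\rho)$.

*Which centres can be selected.* We claim that, outside an event of probability at most $\tau R(\rho)/4$, the selected centre satisfies $R_i\le R(\rho)$ and one of the following:

- (a) $D_i\le3s$;
- (b) $\sigma_i$ is exceptional and confirmed, and $3s<D_i\le2r_i$.

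Suppose first that $R(\rho)\ge n^{-B}$. Exclude the event $X\ge s$, whose probability is at most $n^{-2B}\le n^{-B}R(\rho)$. Any confirmed centre then has $R_i<n^{-B}\le R(\rho)$ and $D_i\le r_i+s\le2r_i$. If no centre is confirmed, then $\sigma_j$ is eligible in step 3, so $i\le j$ and $D_i\le3s$.

Suppose next that $R(\rho)<n^{-B}$, so that $\sigma_j$ is exceptional. Exclude the event $X\ge r_j/2$. By (12) and (13), its probability is at most $R_j^2\le n^{-B}R(\rho)$. Outside this event $\sigma_j$ is tested. By (2) and (9), each of its runs fails with probability at most
$$(n+1)^dR_j^{1/4}+\sqrt{8nR(\rho)}\le2(n+1)^dR(\rho)^{1/4}.$$
Five or more failures thus have probability at most $32m^5(n+1)^{5d}n^{-B/4}R(\rho)$. Exclude this event too. Then $\sigma_j$ is confirmed, so $i\le j$, $r_i\ge r_j$ and $D_i\le r_i+r_j/2\le2r_i$.

Since $B\ge30d$, the claim follows in both cases for large $n$. The excluded events contribute at most $\tau R(\rho)/4$ to the error.

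*Harmless selections.* In case (a), Lemma 2 bounds the error by $(1+\tau/2)R(\rho)$.

In case (b), the guess lies within $n^{-B/2}/\eta\le D_i/n$ of $\sigma_i$ for large $n$. The loss is therefore at most $(1+1/n)^2D_i^2\le2D_i^2$. Put
$$u_i=R(\rho)/D_i^2 .$$
If $u_i\ge u_*$, the loss is again at most $(1+\tau/2)R(\rho)$ for large $n$.

*The remaining selections.* Let $\mathcal J$ be the set of indices of exceptional centres with
$$R_i\le R(\rho),\qquad 3s<D_i\le2r_i,\qquad u_i<u_* .$$
This set depends on $\rho$ but not on the data. For $i\in\mathcal J$, let $T$ be the operator that represents the event $D(g,\sigma_i)>D_i/n$ in the given scheme. Markov's inequality and the triangle inequality give
$$\mathrm{tr}\,T\sigma_i^{\otimes n}\le n^3R_i,\qquad \mathrm{tr}(\mathbb I-T)\rho^{\otimes n}\le(1-1/n)^{-2}u_i .$$
Thus Lemma 3 applies with $z=R_i^{1/4}$.

Since $R_i<n^{-B}$ and $R_i\le R(\rho)\le u_i$, we have $z\le n^{-B/8}u_i^{1/8}$. The second term of (10) is therefore at most $u_i^{1/8}/n$ for large $n$.

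For the third term, (12) and $D_i\le2r_i$ give $z\le e^{-BLnD_i^2/64}$. If $D_i>1/2$, then $z\le d^{-n}$ and $W=0$. If $D_i\le1/2$, then (5) gives $u_i\ge e^{-2nD_i^2}/8$. As $nD_i^2\ge1$,
$$2\sqrt W\le2e^{-(B/128-120)nD_i^2}\le16e^{122-B/128}u_i .$$

By the first condition in (11), for large $n$ a run passes with probability at most
$$\big[(1-1/n)^{-2}+1/n+16e^{122-B/128}\big]u_i^{1/8}\le u_*^{-1/16}u_i^{1/8}\le u_i^{1/16}.$$
Hence $\sigma_i$ is confirmed with probability at most $m^4u_i^{(m-4)/16}$. This vanishes if $R(\rho)=0$. Otherwise, the contribution of $\mathcal J$ to the error is at most
$$\sum_{i\in\mathcal J}2D_i^2\,m^4u_i^{(m-4)/16}\le2m^4u_*^{(m-36)/16}R(\rho)\sum_{i\in\mathcal J}u_i. \tag{14}$$

If $\mathcal J$ is nonempty, let $t_0=\min_{i\in\mathcal J}D_i$. By Lemma 4, each shell $2^lt_0\le D_i<2^{l+1}t_0$ contains at most $\kappa$ members of $\mathcal J$, and these have $u_i\le4^{-l}$. So $\sum_{\mathcal J}u_i\le2\kappa$, and (11) bounds (14) by $\tau R(\rho)/4$.

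The three contributions add up to at most $(\tau/4+1+\tau/2+\tau/4)R(\rho)=(1+\tau)R(\rho)$. ∎

## IV. Results for Equatorial States

We now show that Theorem 1 is sharp. We take the equatorial plane to consist of the real $2\times2$ density matrices.

A *$k$-block measurement* divides the copies into blocks of at most $k$, and each of its operators is a sum of tensor products of positive operators on the blocks. This includes joint measurements within the blocks with unlimited classical communication between them. Local measurements are 1-block measurements. We write $x\asymp y$ when $x/y$ stays between two positive constants.

**Theorem 2.** *For every $a>1$ and $0<\gamma\le1$ there is a prior on countably many equatorial qubit states such that, as $N\to\infty$,*
$$E_{\rm col}(N)\asymp N^{-a},\qquad E_{\rm loc}(N)\asymp(\ln N/N)^a .$$
*The optimal error over $N^{1-\gamma}$-block measurements is also of order $(\ln N/N)^a$.*

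Fix an integer $\nu\ge\max\{2,1/\gamma\}$. For $j\ge2$, let
$$\delta_j=4^{-j},\qquad\theta_j=\delta_j^{\nu},\qquad\sigma_j=\mathrm{diag}(1-\delta_j,\delta_j),\qquad\rho_j=U_{\theta_j}\sigma_jU_{\theta_j}^\dagger,$$
where $U_\theta$ is the real $2\times2$ rotation by $\theta$. The prior gives $\sigma_j$ and $\rho_j$ the respective weights
$$v_j=\delta_j^{a-1}/Z,\qquad w_j=\theta_j^{2(a-1)}/Z,$$
where $Z$ is the normalization. Thus $v_j/w_j=4^{hj}$ with $h=(2\nu-1)(a-1)>0$. The qubit formula for $f$ gives
$$D(\rho_j,\sigma_j)=(1-2\delta_j)\sin\theta_j\in[\theta_j/2,\theta_j].$$

### A. Collective measurements

For the lower bound, take the first $j$ with $N\theta_j^2\le1$. Then $\theta_j^2\asymp1/N$, and (5) gives
$$E_{\rm col}(N)\ge e^{-2}w_j\theta_j^2/16\asymp N^{-a}.$$

For the upper bound it suffices to use $2N$ copies. Measure $N$ of them in the computational basis, and let $\hat p$ be the frequency of $|1\rangle$. Choose $l\in\{2,3,\dots,\infty\}$ with $\sqrt{\delta_l}$ closest to $\sqrt{\hat p}$, where $\delta_\infty=0$. If $l=\infty$, guess $|0\rangle$. Otherwise, use the other $N$ copies for the minimum-error test between $\sigma_l$ and $\rho_l$ with weights $v_l,w_l$, and guess the state it indicates.

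We will use the elementary bound $\sum_jx_j^{\alpha}e^{-c'Nx_j}=O(N^{-\alpha})$. It holds for $\alpha,c'>0$ and any decreasing geometric sequence $x_j$, as one sees by splitting the sum at $x_j=1/N$.

Let the signal be $\sigma_j$ or $\rho_j$. The probability $p$ of $|1\rangle$ lies in $[\delta_j,\delta_j+\theta_j^2]$, so $|\sqrt p-\sqrt{\delta_j}|\le\theta_j\le\sqrt{\delta_j}/8$. Put $X=|\sqrt{\hat p}-\sqrt p|$.

If $l\ne j$, then $|\sqrt{\hat p}-\sqrt{\delta_j}|\ge\sqrt{\delta_j}/4$. Hence $X\ge\sqrt{\delta_j}/8$ and $\sqrt{\delta_l}\le2\sqrt{\hat p}\le20X$. The signal and the guess lie within $\sqrt{2\delta_j}$ and $\sqrt{2\delta_l}$ of $|0\rangle$, so the loss is $O(X^2)$. Integrating (7), these events contribute
$$O\Big(\sum_j\delta_j^{a-1}(\delta_j+1/N)\,e^{-N\delta_j/64}\Big)=O(N^{-a}).$$

If $l=j$, we use the theorem of Audenaert *et al.* [12]. For every $t\in[0,1]$, it bounds the minimum weighted error probability by
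$$v_j^tw_j^{1-t}\big(\mathrm{tr}\,\sigma_j^t\rho_j^{1-t}\big)^N .$$
Take $t=1/j$. Then $v_j^tw_j^{1-t}=4^hw_j$, and
$$\mathrm{tr}\,\sigma_j^t\rho_j^{1-t}\le\cos^2\theta_j+(\delta_j^t+\delta_j^{1-t})\sin^2\theta_j\le1-\tfrac12\sin^2\theta_j\le e^{-\theta_j^2/4}.$$
The large ratio $v_j/w_j$ thus costs only a constant factor. A wrong answer has loss at most $\theta_j^2$, so these events contribute
$$O\Big(\sum_j\theta_j^{2a}e^{-N\theta_j^2/4}\Big)=O(N^{-a}).$$
This proves $E_{\rm col}(N)\asymp N^{-a}$.

### B. Local and block measurements

Let $\sigma=\mathrm{diag}(1-\delta,\delta)$ with $0<\delta\le1/2$, and let $\rho=U_\theta\sigma U_\theta^\dagger$. As in the constrained risk inequality of Brown and Low [13], the relevant quantity is
$$S=\sum_xP_\rho(x)^2/P_\sigma(x).$$
We bound it by the Schwarz inequality argument of Braunstein and Caves [14], applied to product operators in the spirit of [3].

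Write $\Sigma=\sigma^{\otimes k}$, with eigenvalues $\lambda_I$. For Hermitian $H$, let $\Lambda$ solve $H=(\Lambda\Sigma+\Sigma\Lambda)/2$, and define the positive quadratic form
$$Q(H)=\mathrm{tr}\,\Lambda\Sigma\Lambda=\sum_{I,J}\frac{2|H_{IJ}|^2}{\lambda_I+\lambda_J}.$$
For $H=\rho^{\otimes k}$ and any $O\ge0$,
$$(\mathrm{tr}\,O\rho^{\otimes k})^2=(\mathrm{Re}\,\mathrm{tr}\,O\Lambda\Sigma)^2\le(\mathrm{tr}\,O\Sigma)(\mathrm{tr}\,O\Lambda\Sigma\Lambda).$$
Refining a measurement cannot decrease $S$, so we may assume that its operators are products over blocks of sizes $k_1,k_2,\dots$. Multiplying the last inequality over the blocks and summing over the outcomes gives
$$S\le\prod_bQ(\rho^{\otimes k_b}). \tag{15}$$

Next we show that
$$Q(\rho^{\otimes k})\le1+11k\theta^2\qquad\text{if }k\theta^2\le\delta/16. \tag{16}$$
The traceless matrix $\Delta=\rho-\sigma$ has diagonal entries $\mp(1-2\delta)\sin^2\theta$ and off-diagonal entries $(1-2\delta)\sin\theta\cos\theta$. Hence
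$$Q(\Delta)\le2\theta^4/\delta+4\theta^2\le5\theta^2,\qquad y:=\|\sigma^{-1/4}\Delta\sigma^{-1/4}\|_2^2\le4\theta^2/\sqrt\delta .$$
Expand $\rho^{\otimes k}=\Sigma+H_1+H_2$, where $H_1$ collects the terms with exactly one factor $\Delta$. Both $H_1$ and $H_2$ are traceless, so $Q(\rho^{\otimes k})=1+Q(H_1+H_2)$.

The operator $\Lambda$ of $H_1$ is a sum of $k$ single-copy operators with mean zero. Thus $Q(H_1)=kQ(\Delta)\le5k\theta^2$.

For $H_2$, use $\lambda_I+\lambda_J\ge2\sqrt{\lambda_I\lambda_J}$ and the Hilbert–Schmidt orthogonality of $\sigma^{1/2}$ and $\sigma^{-1/4}\Delta\sigma^{-1/4}$. Since $ky\le1$,
$$Q(H_2)\le\|\Sigma^{-1/4}H_2\Sigma^{-1/4}\|_2^2=(1+y)^k-1-ky\le(ky)^2\le k\theta^2 .$$
As $(\sqrt5+1)^2<11$, (16) follows.

Now return to the prior. Take the first $j$ such that
$$11N\theta_j^2\le hj\ln4-\ln2 .$$
For large $N$, minimality gives $N\theta_j^2\asymp j$. Hence $j\asymp\ln N$ and $\theta_j^2\asymp\ln N/N$.

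In particular, $\delta_j=\theta_j^{1/\nu}\ge N^{-\gamma/2}$ for large $N$, while $k\theta_j^2=O(N^{-\gamma}\ln N)$ for $k\le N^{1-\gamma}$. So (16) applies to every block, and (15) gives
$$S\le e^{11N\theta_j^2}\le\frac{v_j}{2w_j}.$$
Insert $\min\{\alpha,\beta\}\ge\beta-\beta^2/\alpha$ in (4). The pair $\sigma_j,\rho_j$ alone contributes an error of at least
$$\frac{\theta_j^2}{8}\,w_j\Big(1-\frac{w_j}{v_j}S\Big)\ge\frac{\theta_j^{2a}}{16Z}\asymp\Big(\frac{\ln N}{N}\Big)^a .$$
The matching upper bound for local schemes follows from (8) and Section IV A. This proves Theorem 2. ∎

For this prior, a local scheme needs at least a constant times $N\ln N$ copies to come within any fixed factor of $E_{\rm col}(N)$. The example also works in every dimension $d>2$. Compressing a block measurement to the qubit subspace preserves its form, and projecting and renormalizing a guess cannot lower its fidelity.

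### C. Exact matching

Finally, Theorem 1 fails at $\tau=0$.

**Theorem 3.** *For every $N\ge2$ there is a prior on two equatorial qubit states such that $E_{\rm col}(N)<E_{\rm loc}(N^2-1)$. The same holds with all 1-block measurements in place of local ones.*

*Proof.* Take $\sigma,\rho$ as in Section IV B with $\delta=\theta^3$, and let $\theta\to0$ with $N$ fixed. Then $Q(\rho)=1+\theta+o(\theta)$. By (15), every 1-block measurement on $M=N^2-1$ copies has
$$S\le Q(\rho)^M=1+M\theta+o(\theta).$$

On $N$ copies, measure instead the projector onto the symmetric state with one excitation. This outcome has probability $\delta(1-\delta)^{N-1}\sim\theta^3$ under $\sigma$. Under $\rho$ its probability is at least
$$(1-\delta)^NN\sin^2\theta\cos^{2N-2}\theta\sim N\theta^2 .$$
Since $S-1=\sum_x(P_\rho-P_\sigma)^2/P_\sigma$, this measurement has $S\ge1+N^2\theta+o(\theta)$. Fix $\theta$ so small that its value of $S$ exceeds $Q(\rho)^M$.

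Give $\sigma$ and $\rho$ the weights $1-w$ and $w$, and put $D=D(\rho,\sigma)\in(0,1)$. By the optimal guess formula of [1], the least error for a given measurement is
$$E=\tfrac12\Big(1-\sum_x|\mathbf V(x)|\Big),\qquad\mathbf V(x)=(1-w)P_\sigma(x)\,\mathbf r_\sigma+wP_\rho(x)\,\mathbf r_\rho .$$
Here $\mathbf r=(\sqrt{1-r^2},\vec r\,)$ is the unit four-vector of the state with Bloch vector $\vec r$, and $\mathbf r_\sigma\cdot\mathbf r_\rho=1-2D^2$. Expanding in $w$ gives
$$E=wD^2-w^2D^2(1-D^2)\,S+O(w^3).$$
The remainder is uniform over all measurements on at most $M$ copies, because $P_\rho/P_\sigma\le\delta^{-M}$. For small $w$, the collective measurement therefore has an error strictly below the infimum over 1-block measurements. ∎

## V. Conclusions

In fixed dimension, and with any fixed relative tolerance in the error, the largest saving in copies that collective measurements offer over adaptive local ones is a factor of order $\ln N$. The power-law gap conjectured in [1] thus occurs for no prior. An unbounded logarithmic gap does occur for the equatorial states considered there, and joint measurements on blocks of $N^{1-\gamma}$ copies do not close it. The priors that we use to show this are discrete and accumulate at a pure state. For the Bures prior the gap remains the constant found in [2].

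We have not optimized the dependence of $C$ on $d$ and $\tau$, and we make no claim about the classical computation needed to find the centres. We also do not know whether exact matching is always possible with a number of copies that depends only on $N$ and $d$.

## Appendix

**Proof of Lemma 1.** The first $d-1$ rounds construct an orthonormal basis, one vector per round. At the start of a round, let $V$ be the orthogonal complement of the vectors already chosen. Let $\omega$ be the compression of $\rho$ to $V$, and let $w=\mathrm{tr}\,\omega$.

Take an orthonormal basis $\{e_i\}$ of $V$. Estimate the probabilities of the vectors $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+\mathrm ie_j)/\sqrt2$, for $i<j$, using $M$ copies for each. Linear inversion gives a Hermitian estimate $\omega'$ of $\omega$. The next basis vector is an eigenvector of $\omega'$ with the largest eigenvalue. In round $d$, measure $M$ copies in the completed basis, and let $\hat\rho$ be the diagonal matrix of frequencies.

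At most $d^3$ frequencies are used, and each is binomial given the earlier rounds. Fix $\epsilon>0$. By (7), all of them satisfy $|\sqrt{\hat p}-\sqrt p|<\epsilon$, except with probability at most $2d^3e^{-M\epsilon^2}$. In that case each round has
$$\|\omega'-\omega\|\le\xi:=c_1(\epsilon\sqrt w+\epsilon^2),\qquad c_1=c_1(d)\ge1 .$$
Splitting off the chosen vector, write
$$\omega=\begin{pmatrix}\alpha&b^\dagger\\ b&\omega_1\end{pmatrix},\qquad|b|\le\xi,\qquad\alpha\ge w/d-2\xi .$$

We bound the effect of deleting $b$. If $\alpha=0$, then $b=0$. Otherwise $K=\omega_1-bb^\dagger/\alpha\ge0$, so $|b|^2/\alpha\le w$. If moreover $w\ge(8dc_1\epsilon)^2$, then $\xi\le2c_1\epsilon\sqrt w\le w/(4d)$, and so $|b|^2/\alpha\le8dc_1^2\epsilon^2$. In either case $|b|^2/\alpha\le(8dc_1\epsilon)^2$.

The matrices
$$A=\begin{pmatrix}\sqrt\alpha&0&0\\ b/\sqrt\alpha&\sqrt K&0\end{pmatrix},\qquad A'=\begin{pmatrix}\sqrt\alpha&0&0\\0&\sqrt K&b/\sqrt\alpha\end{pmatrix}$$
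satisfy $AA^\dagger=\omega$, $A'A'^\dagger=\alpha\oplus\omega_1$ and $\|A-A'\|_2^2=2|b|^2/\alpha$. Take their direct sums with the square root of the diagonal part split off in earlier rounds. By (1), deleting $b$ moves the full state by at most $12dc_1\epsilon$.

After $d-1$ deletions we reach the diagonal part of $\rho$ in the final basis. By (1), this is within $\sqrt d\,\epsilon$ of $\hat\rho$. Hence $D(\hat\rho,\rho)\le13d^2c_1\epsilon$. The scheme does not depend on $\epsilon$, so the lemma follows. ∎

**Proof of Lemma 3.** Write $\sigma=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\rho=\sum_j\mu_j|\phi_j\rangle\langle\phi_j|$. Capital indices denote strings of length $n$ and the corresponding products. Let $\Pi$ project onto the passing strings $e_I$, all of which have $\lambda_I>0$. Put
$$Y=\sqrt{\rho^{\otimes n}},\qquad p=\|\Pi Y\|_2^2=\Pr\nolimits_\rho[\text{pass}],\qquad\beta=\mathrm{tr}(\mathbb I-T)\rho^{\otimes n}.$$
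By the Schwarz inequality,
$$p=\mathrm{tr}\,Y\Pi TY+\mathrm{tr}\,Y\Pi(\mathbb I-T)Y\le\|\sqrt T\,\Pi Y\|_2+\sqrt{p\beta}.$$
Since $\sqrt{p\beta}\le(p+\beta)/2$,
$$p\le\beta+2\|\sqrt T\,\Pi Y\|_2. \tag{17}$$

Now split
$$\Pi Y=\sum_{I\text{ passing}}\ \sum_J\sqrt{\mu_J}\,|e_I\rangle\langle e_I|\phi_J\rangle\langle\phi_J|=Y_1+Y_2,$$
where $Y_1$ contains the pairs with $z^2\mu_J\le\lambda_I$.

We have $Y_1=\sqrt{\sigma^{\otimes n}}\,H$, where $H$ has the coefficients $\sqrt{\mu_J/\lambda_I}$ in place of $\sqrt{\mu_J}$. Group the strings $I$ and $J$ by their vectors of counts. For $z>0$, this writes $H$ as a sum of at most $(n+1)^{2d}$ terms, each a product of two projectors times a number at most $1/z$. Therefore
$$\|\sqrt T\,Y_1\|_2\le(\mathrm{tr}\,T\sigma^{\otimes n})^{1/2}\|H\|\le n^{3/2}(n+1)^{2d}z .$$
For $z=0$ the left side vanishes, because $\mathrm{tr}\,T\sigma^{\otimes n}=0$. With (17), this proves (10) for $W=\|Y_2\|_2^2$.

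The number $W$ is the weight of the remaining pairs under the Nussbaum–Szkoła distribution $\mu_J|\langle e_I|\phi_J\rangle|^2$ [15]. Let $q$ be any probability vector. If $I$ passes, its vector of counts has probability greater than $z$ under $\lambda$ and at most $1$ under $q$. Hence $\lambda_I>zq_I$, and every pair in $Y_2$ satisfies
$$z\mu_J>q_I. \tag{18}$$
Taking $q$ uniform shows that there are no such pairs when $z\le d^{-n}$.

For the other bound, take $q_i=(1-1/n)\lambda_i+1/(nd)$ and $\sigma'=\sum_iq_i|e_i\rangle\langle e_i|$. Then $f(\sigma,\sigma')\ge1-1/n$, so $D(\rho,\sigma')\le2D$.

Let $x=\mu_j/q_i\in[0,n^2]$, and let $\langle\cdot\rangle$ denote the average with the weights $q_i|\langle e_i|\phi_j\rangle|^2$. By (3),
$$\langle x\rangle=1,\qquad\langle(\sqrt x-1)^2\rangle=\|\sqrt\rho-\sqrt{\sigma'}\|_2^2\le8D^2 .$$
For $t=1/\ln n\le1$ and $0\le x\le n^2$,
$$x^{1+t}\le1+(1+t)(x-1)+30(\sqrt x-1)^2 .$$
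For $x\le4$, this follows from $x^t\le1+t(x-1)$ and $(x-1)^2\le9(\sqrt x-1)^2$. For $x\ge4$, it follows from $x^{1+t}\le e^2x\le4e^2(\sqrt x-1)^2$.

Thus $\langle x^{1+t}\rangle\le1+240D^2$. Markov's inequality applied to (18) gives
$$W\le z^t\langle x^{1+t}\rangle^n\le z^{1/\ln n}e^{240nD^2}.\qquad∎$$
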